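\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mK}{\mathsf K}
\newcommand{\mI}{\mathsf I}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Learning two-layered kernels from nearest neighbor batches:\\ Global convergence and effective dimension rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-layered kernels place a trainable matrix $A$ in front of a radial basis function. They converge at the rate of a lower dimension $r$ once $A$ annihilates the directions along which the target is constant. We study whether mini-batch training finds such a matrix.

Cross validation on independent batches does not. We prove this for the unregularized loss with the exponential kernel, uniform points in a cube, every nonzero compactly supported $C^2$ function of one coordinate, and every sufficiently large fixed batch size.

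We then introduce a multiplicative stochastic gradient scheme, which uses the flat limit of the same loss on three neighboring points together with a conditioning penalty. Consider any nonconstant Lipschitz target and any bounded positive sampling density on a bounded convex domain in $\R^d$. From every invertible initial matrix, and in one pass over exact data, $A^\intercal A$ converges in probability to a multiple of the active subspace matrix. For a link function in $H^{\nu+d/2}(\R^r)$ and a Mat\'ern kernel of smoothness $\nu$, the best of the first $n$ $f$-greedy iterates then has error $O(n^{-1/2-\nu/r})$ on the candidate set. This takes $O(n\log^4 n)$ training samples and no knowledge of $r$. For bounded noise, known $r$ and a link in $H^s(\R^r)$ with $s=\nu+r/2>2$, a variant attains the $r$-dimensional regression rate $N^{-2s/(2s+r)}$. The constants depend on the target, the density and $d$.
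\end{abstract}

\section{Introduction}

Kernel methods are a standard tool for scattered data approximation \cite{wendland}, and their accuracy depends strongly on the metric in which distances are measured. Learning this metric from the data is an old idea \cite{poggio}. Wenzel, Marchetti and Perracchione \cite{wmp} turned it into an efficient algorithm, the 2L-VKOGA. It trains the matrix of a \emph{two-layered kernel} $\kappa(Ax,Ay)$ by stochastic gradient steps on the cross validation (CV) error of small random batches, and then selects $n$ centers with the $f$-greedy algorithm.

The theory behind this method is conditional. If $A$ has rank $r$ and the target is constant along its null space, a Mat\'ern kernel of smoothness $\nu$ converges like $n^{-\nu/r}$ in place of $n^{-\nu/d}$ \cite[Theorem 3.3]{wmp}. The authors expect a further factor $n^{-1/2}$, up to a logarithm, from the greedy selection. It was not known whether the training produces such a matrix. In their experiments it is nearly but not exactly singular, and they leave this regime, as well as other batch sizes and objectives, to future work. Extensions of the method can be found in \cite{fuse,klink}.

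The same model is studied in machine learning, with the ridge regression objective. Chen, Li, Liu and Ruan \cite{cllr} show that, for a small ridge parameter, global minimizers of the population objective have the correct null space, provided that the inactive variables are independent of the active ones. Li and Ruan \cite{liruan} prove that the population gradient flow approaches stationary points and damps independent Gaussian inactive variables. Huang et al.\ \cite{huang} bound the risk of a global minimizer, with a rate that they note to be suboptimal, and prove that their algorithms reach critical points. Recursive feature machines \cite{rfm} set the metric equal to an average gradient outer product, and \cite{zhu} shows that one such step recovers the subspace of polynomial targets in a high-dimensional regime. We know of no earlier result that leads from a mini-batch training algorithm to the rate of the effective dimension for general targets and densities.

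Our positive results build on two existing ideas. The first is to reshape neighborhoods with the current estimate of the metric, which comes from structure adaptive estimation \cite{hjps,xia,djs}. Those methods fit local linear models around the data points in every iteration and require a smoother link function. On noisy data they estimate the subspace itself more accurately than we do. The second idea is to train kernel hyperparameters on neighboring points, as is done for Gaussian processes in \cite{czar,kgl,muygps}.

\medskip\noindent Our contributions are the following.
\begin{enumerate}
\item \emph{Independent batches are inexact.} For the exponential kernel and compactly supported $C^2$ functions of one coordinate on the cube, near-minimizers of the expected unregularized CV loss keep a positive weight on the inactive directions. This holds for every large fixed batch size (Theorem \ref{th:leak}).
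\item \emph{Three neighboring points suffice.} For Lipschitz targets and bounded positive densities on bounded convex domains, we give a stochastic gradient scheme that converges from every invertible initialization. With high probability its output satisfies
\[
A^\intercal A\ \approx\ \mathrm{const}\cdot\big(\E[\nabla f\,\nabla f^\intercal]+\eps^2\mI\big),\qquad \eps\asymp n^{-1/r},
\]
with arbitrarily small \emph{relative} error in every direction (Theorem \ref{th:main}). No gradients of $f$ are used, and the inputs need no symmetry or independent components.
\item \emph{The learned kernel has the rates of dimension $r$.} For sufficiently smooth links we obtain the greedy rate expected in \cite{wmp} (Theorem \ref{th:greedy}). For bounded noise, known $r$ and Sobolev smoothness $s=\nu+r/2>2$, we obtain the classical regression rate in $r$ variables (Theorem \ref{th:noise}).
\end{enumerate}

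Section \ref{sec:background} collects the tools. Section \ref{sec:iid} treats independent batches, and Section \ref{sec:nn} introduces and analyzes the new scheme. The approximation rates are derived in Section \ref{sec:rates}, and Section \ref{sec:conclusion} lists limitations and open questions.

\section{Background information}\label{sec:background}

Throughout, $d\ge2$. We write $|\cdot|$ for the Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. For symmetric matrices, $\langle G,H\rangle=\tr(GH)$, $\preceq$ is the semidefinite order, and $H^\circ=H-d^{-1}(\tr H)\mI$. The positive constants $c,C$ may change from line to line.

\subsection{Kernel approximation}

Let $\kappa$ be the Mat\'ern kernel of smoothness $\nu>0$ on $\R^d$. Its native space is $H^\tau(\R^d)$ with $\tau=\nu+d/2$, and we denote the native norm by $\|\cdot\|_\kappa$. For $\nu=1/2$ it is a multiple of the exponential kernel $e^{-|x-y|}$. The two-layered kernel $\kappa_A(x,y)=\kappa(Ax,Ay)$ on a domain $\Omega$ has the native norm
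\[
\|f\|_A=\inf\{\|u\|_\kappa:\ u(Ax)=f(x)\text{ for all }x\in\Omega\}.
\]
We use two standard facts, see \cite[Chapters 11 and 12]{wendland}.
\begin{itemize}
\item[(K1)] Every ball of radius $h$ contains a set of at most $C(d,\nu)$ points whose power function is at most $Ch^\nu$ on that ball. One may take a scaled copy of a fixed unisolvent set for polynomials of degree $\lceil\tau\rceil$.
\item[(K2)] The matrix of the exponential kernel on points with mutual distances at least $q$ has smallest eigenvalue at least $c\min(q,1)$.
\end{itemize}

\subsection{Greedy kernel methods}

Given a compact candidate set $Y\subset\Omega$, for example the training inputs, the $f$-greedy algorithm starts from $s_0=0$. It picks a maximizer $x_{k+1}\in Y$ of $|f-s_k|$ and lets $s_{k+1}$ be the $\kappa_A$-interpolant at $x_1,\dots,x_{k+1}$.

Let $p_k$ be the power function of the first $k$ centers at $x_{k+1}$, and let $\mK_n$ be the kernel matrix of the first $n$ centers. Then $\sum_{k<n}|(f-s_k)(x_{k+1})|^2/p_k^2\le\|f\|_A^2$ and $\prod_{k<n}p_k^2=\det\mK_n$. As in \cite{wsh}, the inequality of arithmetic and geometric means gives
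\begin{equation}\label{eq:fgreedy}
\min_{k<n}\|f-s_k\|_{L^\infty(Y)}\le n^{-1/2}\,(\det\mK_n)^{1/(2n)}\,\|f\|_A .
\end{equation}

\subsection{Active subspaces}

The following \emph{standing assumptions} hold in the whole paper. The domain $\Omega\subset\R^d$ is bounded, open and convex. The inputs are drawn independently from a bounded density $\rho$, which is positive almost everywhere on $\Omega$ and zero outside. The target $f:\Omega\to\R$ is Lipschitz and not constant.

The active subspace matrix \cite{cdw} is
\[
\Gamma=\int_\Omega\nabla f\,\nabla f^\intercal\rho\,dx .
\]
Let $\gamma_1\ge\dots\ge\gamma_d$ be its eigenvalues, $r$ its rank and $V$ its null space. Then $V$ consists exactly of the directions along which $f$ is constant. In orthonormal coordinates $x=(x',x'')\in V^\perp\times V$ we have $f(x)=g(x')$, and we call $g$ the link. Moreover,
\[
\nabla f=\Gamma^{1/2}\psi\quad\text{a.e.},\qquad L:=\|\psi\|_\infty<\infty,
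\]
for a vector field $\psi$ with values in $V^\perp$, which we extend by zero outside $\Omega$.

To measure the resolution that $n$ centers can reach in the metric $\Gamma$, we put
\[
D(h)=\prod_{i=1}^d\max\Big(1,\frac{\sqrt{\gamma_i}}h\Big),\qquad
\eps_n=\max_{1\le k\le d}\Big(\frac{\sqrt{\gamma_1\cdots\gamma_k}}n\Big)^{1/k}.
\]
Since $D(h)=\max_{0\le k\le d}h^{-k}\sqrt{\gamma_1\cdots\gamma_k}$, we have
\begin{equation}\label{eq:D}
D(\eps_n/t)\ge tn,\qquad D(t\eps_n)\le\max(1,n/t)\qquad(t\ge1).
\end{equation}
For fixed $f$ and $n\to\infty$, $\eps_n\asymp n^{-1/r}$.

\section{Kernel optimization with independent batches}\label{sec:iid}

Consider leave-one-out or $k$-fold CV on a batch of independent points, where each fold leaves $m$ points for training. Up to a constant factor, the expected loss is
\[
\cL_m(A)=\E\,\big(f(x_0)-s_A(x_0)\big)^2,\qquad A\ne0,
\]
where $s_A$ is the $\kappa_A$-interpolant at $x_1,\dots,x_m$. This is the objective of \cite{wmp} with unlimited data and without the stabilizing Tikhonov term. We show that it misses the null space even when the inactive variables are independent of the active one, in contrast with the ridge objective of \cite{cllr}.

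\begin{theorem}\label{th:leak}
Let $\Omega=(0,1)^d$, $\rho=1$ and $\nu=1/2$. Let $f(x)=g(t)$, where $t$ is the first coordinate of $x$ and $g\ne0$ is a $C^2$ function with compact support in $(0,1)$. There is $m_0$ such that for every $m\ge m_0$ there is $c_m>0$ with
\[
\cL_m(A)\le\inf\cL_m+c_m\quad\Longrightarrow\quad\|A|_V\|\ge c_m\|A\| .
\]
\end{theorem}

\begin{proof}
Put $k_a(\varrho)=e^{-a\varrho}/(2a)$ for $a>0$ and $k_0(\varrho)=-\varrho/2$. For $A=aB$ let $\mK=(k_a(|Bx_i-Bx_j|))_{i,j=0}^m$. The error at $x_0$ is $\sum_i\omega_if(x_i)$, where $\omega$ minimizes $\omega^\intercal\mK\omega$ subject to $\omega_0=1$. For $a=0$ we add the constraint $\sum_i\omega_i=0$, which gives the flat limit. For $a=\infty$ we let the error be $f(x_0)$. This defines an expected squared error $\cL(a,B)$ for $a\in[0,\infty]$ and $B\ne0$.

Let $B_\delta=\mathrm{diag}(1,\delta,0,\dots,0)$, and let $t_i,z_i$ be the first two coordinates of $x_i$. We will show that, for $m\ge m_0$ and every $a\in[0,\infty)$,
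\begin{equation}\label{eq:leak}
\cL(a,B_\delta)-\cL(a,B_0)=-(\beta+o(1))\,\delta^2\log(1/\delta)\quad(\delta\to0),\qquad\beta=\beta(m,a)>0 .
\end{equation}

\emph{Step 1: the case $\delta=0$.} The function $k_a(|\cdot|)$ is a fundamental solution of $a^2-\partial_t^2$. Hence $g=k_a(|\cdot|)*w$ with $w=a^2g-g''$. The nodes $t_1,\dots,t_m$ split $\R$ into gaps. On each gap the cardinal function $u_j$ is a bounded solution of $u''=a^2u$. It is therefore supported on the two gaps next to $t_j$, and $0\le u_j(t)\le e^{-a|t-t_j|}$. The coefficients of the interpolant are $c_j=\int u_jw$, and we put $c_0=0$. On a gap $I$ the error is $e=\mathcal G_Iw$, where $\mathcal G_I$ is the Dirichlet Green operator of $a^2-\partial_t^2$, which has a nonnegative kernel. In particular, $|c_j|\le C$ and $|e(t_0)|\le C|t_0-t_j|$ for all $j\ge1$.

\emph{Step 2: expansion.} In this step constants may depend on $m,g,a$, uniformly for $a\le1$. Let $\varrho_{ij}=|B_\delta(x_i-x_j)|$ and $q=\min_{i\ne j}\varrho_{ij}$. Write $\mK^\delta=\mK^0-\Delta$. The diagonal of $\Delta$ vanishes, and $0\le\Delta_{ij}\le\min(\delta,\delta^2/\varrho_{ij})$.

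Both $c$ and $v=\omega^\delta-\omega^0$ are admissible variations in the two minimization problems. By (K2), which passes to the limit $a=0$ on vectors with zero sum, $v^\intercal\mK^\delta v\ge q|v|^2/C$. By the normal equations,
\[
v^\intercal\mK^\delta v=v^\intercal\Delta\omega^0,\qquad v^\intercal\mK^\delta v\le(\omega^0)^\intercal\mK^\delta\omega^0\le C .
\]
It follows that
\begin{equation}\label{eq:v}
|v|\le C|\Delta|/q,\qquad |v|^2\le C/q .
\end{equation}
The normal equations also show that the errors at $x_0$ satisfy $e^\delta-e^0=v^\intercal\mK^0c=c^\intercal\Delta\omega^\delta$. With \eqref{eq:v} we get
\[
(e^\delta)^2-(e^0)^2=2e^0\,c^\intercal\Delta\omega^0+O(|\Delta|^2/q).
\]
The remainder is at most $C\sum_{i\ne j}\min(\delta^2\varrho_{ij}^{-1},\delta^4\varrho_{ij}^{-3})$. The substitution $t_i-t_j=\delta s$ shows that its expectation is $O(\delta^2)$. By Step 1, the terms $e^0c_j\Delta_{0j}$ are $O(\delta^2)$ as well. Thus
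\[
\cL(a,B_\delta)-\cL(a,B_0)=-2m(m-1)\,\E\big[F(t_1,t_2)\Delta_{12}\big]+O(\delta^2),
\]
where $F(t_1,t_2)=\E[e(t_0)u_1(t_0)c_2\mid t_1,t_2]$ is bounded.

Since $\E(z_1-z_2)^2=1/6$, the mean of $\Delta_{12}$ given $|t_1-t_2|=s\ge\delta$ is
\[
\frac{\delta^2}{24s}\big(1+O(s+\delta^2/s^2)\big).
\]
For $s<\delta$ it is at most $\delta$. This yields the expansion in \eqref{eq:leak} with
\[
\beta=\frac{m(m-1)}{12}\int_0^1(F_++F_-)\,dt,\qquad F_\pm(t)=\lim_{s\downarrow0}F(t,t\pm s).
\]

\emph{Step 3: the sign of $\beta$.} Now constants are independent of $m$ and $a$. For the nodes $t,t_3,\dots,t_m$, let $I_-$ and $I_+$ be the gaps to the left and right of $t$, and let $u$ be the cardinal function of $t$. By Step 1 the limits $F_\pm$ exist, and
\[
F_+(t)=\E\Big[\int_{I_-\cap(0,1)}u\,\mathcal G_{I_-}w\ \cdot\int_{I_+}u\,w\Big]=\E\Big[\int w\,d\pi_-\int w\,d\pi_+\Big].
\]
Here $\pi_\pm$ are nonnegative measures on $I_\pm\cap(0,1)$. Let $\ell_\pm$ be the lengths of these intervals and $\bar\ell_\pm=\min(\ell_\pm,1/a)$. The bound on $u$ and the inequality $\mathcal G_{I_-}1_{(0,1)}\le\bar\ell_-^{\,2}$ show that the total masses satisfy $|\pi_+|\le\bar\ell_+$ and $|\pi_-|\le\bar\ell_-^{\,3}$.

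For bounded gaps the reverse inequalities hold up to a constant. Indeed, at distance $s$ from $t$ in a gap of length $\ell$,
\[
u=\frac{\sinh a(\ell-s)}{\sinh a\ell},\qquad\mathcal G_I1=\frac1{a^2}\Big(1-\frac{\cosh a(s-\ell/2)}{\cosh(a\ell/2)}\Big),
\]
with the obvious limits for $a=0$. So $u\ge c$ and $\mathcal G_I1\ge c\bar\ell^{\,2}$ for $s\in[\bar\ell/4,\bar\ell/2]$.

Put $b=\min(1/m,1/a)$. We have $\bar\ell_\pm\le b(1+m\ell_\pm)$ and $\mathbb P(\ell_\pm>s)\le(1-s)^{m-2}$. Hence $\E|\pi_-||\pi_+|\le Cb^4$, and the event $\max\ell_\pm>m^{-1/2}$ contributes only $o(b^4)$ as $m\to\infty$. If $t\in\operatorname{supp}g$ and $m$ is large, both gaps are bounded and have length in $[1/m,2/m]$ with probability at least $c$. Then $\E|\pi_-||\pi_+|\ge cb^4$.

The functions $\tilde w=w/(1+a^2)$ are convex combinations of $g$ and $-g''$, so they are uniformly bounded and equicontinuous. They also satisfy $\int\tilde w^2\ge c$, because $-\int gg''\ge0$. We conclude that, uniformly in $t$ and $a$,
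\[
F_+(t)\ge(1+a^2)^2b^4\big(c\,\tilde w(t)^2-o(1)\big)\qquad(m\to\infty).
\]
The same holds for $F_-$ by symmetry. Thus $\beta>0$ for all $m\ge m_0$ and all $a\ge0$.

\emph{Step 4: compact parametrization.} For a fixed batch with distinct points $Bx_i$, the error is continuous in $(a,B)$, including $a=\infty$ and $a=0$. The case $a=0$ follows from $k_a=1/(2a)+k_0+O(a)$ and the definiteness of $k_0$ on vectors with zero sum. By Fatou's lemma, $\cL$ is lower semicontinuous on $[0,\infty]\times\{\|B\|=1\}$.

Let $a_*$ minimize $\cL(\cdot,B_0)$, with value $\cL_*$. We have $\cL(\infty,B_0)=\int g^2$, while $\cL(0,B_0)$ is the error of piecewise linear interpolation and tends to zero as $m\to\infty$. So $a_*<\infty$ after enlarging $m_0$. By \eqref{eq:leak} there is $\delta>0$ with $\cL(a_*,B_\delta)<\cL_*$. If $a_*=0$, the same holds for small $a>0$ by dominated convergence, since \eqref{eq:v} gives $(e^\delta)^2\le C/q$ and $\E(1/q)<\infty$. Therefore $\inf\cL_m<\cL_*$.

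If the theorem were false, there would be a minimizing sequence $a_kB_k$ with $\|B_k\|=1$ and $\|B_k|_V\|\to0$. Any limit point $B$ of $(B_k)$ has $|Bx|=|B_0x|$ for all $x$. Lower semicontinuity would then give $\cL_*\le\inf\cL_m$, a contradiction.
\end{proof}

So \cite[Theorem 3.3]{wmp} cannot be applied to these minimizers with the true effective dimension $1$. We make no claim about the size of $c_m$.

\section{Kernel optimization with nearest neighbor batches}\label{sec:nn}

We now let the batches shrink along with the inactive directions. Until Subsection \ref{subsec:noise} the data are exact.

\subsection{Loss function and algorithm}

Take three distinct points $w_0,w_1,w_2\in\R^d$ with values $y_0,y_1,y_2$, and let $(i,j,k)$ run through the cyclic permutations of $(0,1,2)$. In the flat limit of the exponential kernel, the leave-one-out errors are
\[
e_i(y)=y_i-\frac{y_j+y_k}2-\phi_i\frac{y_j-y_k}2,\qquad\phi_i=\frac{|w_i-w_k|-|w_i-w_j|}{|w_j-w_k|}\in[-1,1].
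\]
Replace the points by $e^Hw_i$ with $H$ symmetric. With $\Theta(z)=zz^\intercal/|z|$, the gradient of $\phi_i$ at $H=0$ is
\[
T_i=\frac{\Theta(w_i-w_k)-\Theta(w_i-w_j)-\phi_i\Theta(w_j-w_k)}{|w_j-w_k|}.
\]
This matrix has trace zero, and it is uniformly bounded because $\Theta$ is Lipschitz. We define
\begin{equation}\label{eq:Z}
Z(w,y)=\sum_{i=0}^2e_i(y)(y_j-y_k)\,T_i+\big((y_2-y_0)^2-1\big)\mI .
\end{equation}
The sum is the negative gradient of the CV loss $\sum_ie_i^2$. This loss does not see the overall scale of the points, which is set by the last term. Finally, for a planned expansion size $n$, we put
\[
P(A)=n^{-2/d}\,|\det A|^{2/d}A^{-\intercal}A^{-1}.
\]
Its trace penalizes bad conditioning, and the gradient of $H\mapsto\tr P(e^HA)$ at $H=0$ is $-2P(A)^\circ$.

\medskip\noindent\textbf{Algorithm 1.} The inputs are an invertible matrix $A_0$, an expansion size $n$, a block size $M$, a step size $\mu$ and a number of steps $J$. For $k=0,\dots,J-1$:
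\begin{enumerate}
\item Read one new point $x_0$ and $M$ further new points. Among the latter, let $x_1$ and $x_2$ be the nearest and second nearest to $x_0$ in the norm $|A_k\cdot|$.
\item Put $R=|A_k(x_2-x_0)|$, $w_i=A_k(x_i-x_0)/R$ and $y_i=(f(x_i)-f(x_0))/R$.
\item Put $Z_k=Z(w,y)$ and
\begin{equation}\label{eq:update}
A_{k+1}=\exp\big(\mu(Z_k+P(A_k)^\circ)\big)A_k .
\end{equation}
\end{enumerate}
Multiplicative steps of this form are familiar from natural gradient methods \cite{xnes}. The algorithm needs $O(d^2)$ memory, $O(d^2)$ operations per sample and $O(d^3)$ further operations per step. It looks at only $3J$ function values.

\subsection{Theoretical analysis}

\subsubsection{Analysis of the mean update}

The first lemma shows that, on average, CV on three points stretches the direction in which a linear target varies.

\begin{lemma}\label{lem:linear}
Let $w_0=0$. Let $w_1$ and $w_2$ be independent and uniform on the unit ball and the unit sphere, respectively. There is $\alpha=\alpha(d)>0$ such that, for every $a\in\R^d$ and $y_i=a\cdot w_i$,
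\[
\E Z(w,y)=\alpha\,(aa^\intercal)^\circ+(|a|^2/d-1)\mI .
\]
\end{lemma}

\begin{proof}
The last term is clear. We have $e_i=a\cdot E_i$ with $E_i=w_i-\frac12(w_j+w_k)-\frac12\phi_i(w_j-w_k)$. So the mean of the sum in \eqref{eq:Z} is $\mathcal M(aa^\intercal)$, where
\[
\mathcal M(G)=\E\sum_i\big(E_i^\intercal G(w_j-w_k)\big)T_i
\]
is a linear map on symmetric matrices. It commutes with orthogonal conjugation and has traceless values, hence $\mathcal M(G)=\alpha G^\circ$ for some real $\alpha$. Its trace as a linear map is $\E\sum_iE_i^\intercal T_i(w_j-w_k)$. It suffices to show that each summand is positive when the points are not collinear.

After a similarity we can work in a plane, with $w_j=(1,0)=-w_k$ and $w_i=(p_1,p_2)$, $p_2\ne0$. Let $d_\pm=|w_i\pm w_j|$, $\chi=(d_++d_-)/2>1$ and $\phi=\phi_i$. Then $d_\pm=\chi\pm\phi$ and $p_1=\chi\phi$. Substituting, we find
\[
E_i=\big(\phi(\chi-1),\ p_2\big),\qquad T_i(w_j-w_k)=\frac2{d_+d_-}\big(\phi p_2^2,\ \chi(1-\phi^2)p_2\big).
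\]
The inner product of these vectors is $2p_2^2(\chi-\phi^2)/(d_+d_-)>0$.
\end{proof}

With this constant $\alpha$ we attach to each invertible $A$ the quantities
\[
G=A^{-\intercal}\Gamma A^{-1},\qquad Q=P(A)/\alpha,\qquad U=\tr G+\tr Q,\qquad W=G+Q^\circ-\mI,
\]
and the ideal mean update
\[
\bar Z(A)=\alpha G^\circ+(d^{-1}\tr G-1)\mI .
\]
The next lemma shows that a bound on $U$ makes the true mean close to $\bar Z$, however ill-conditioned $A$ may be.

\begin{lemma}\label{lem:mean}
For $\Lambda\ge1$ and $\eta>0$ there is $C$ with the following property. If $U(A)\le\Lambda$ and $M\ge Cn$, then the matrix $Z$ produced by one step of Algorithm 1 from $A$ satisfies $|Z|\le C$ and $|\E Z-\bar Z(A)|\le\eta$.
\end{lemma}

\begin{proof}
Since $\|\Gamma^{1/2}A^{-1}\|^2\le\Lambda$, we have $|y_i|\le L\sqrt\Lambda$. This bounds $Z$.

Put $h=(|\det A|/M)^{1/d}$ and $B=hA^{-1}$. Then $|\det B|=1/M$ and
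\[
\|B\|^2\le(n/M)^{2/d}\tr P(A)\le\alpha\Lambda(n/M)^{2/d}.
\]
All limits below are taken as $M/n\to\infty$, so that $\|B\|\to0$ uniformly in $A$.

Write $x_i=x_0+Bv_i$. On the set $|v_1|<|v_2|$, the density of $(x_0,v_1,v_2)$ is
\[
\frac{M-1}M\rho(x)\rho(x+Bv_1)\rho(x+Bv_2)\Big(1-\frac1M\int_{|v|<|v_2|}\rho(x+Bv)\,dv\Big)^{M-2}.
\]
Translations are continuous in $L^1$, so this converges locally in measure to
\begin{equation}\label{eq:poisson}
\rho(x)^3\exp\big(-\rho(x)\,\mathrm{vol}\{|v|<|v_2|\}\big).
\end{equation}
The limit is a probability density. By Scheff\'e's lemma the convergence holds in total variation. Under \eqref{eq:poisson}, the pair $(w_1,w_2)=(v_1,v_2)/|v_2|$ is independent of $x_0\sim\rho$ and has the law used in Lemma \ref{lem:linear}.

Let $a=A^{-\intercal}\nabla f(x_0)$. Almost surely,
\[
|y_i-a\cdot w_i|\le\sqrt\Lambda\int_0^1|\psi(x_0+sBv_i)-\psi(x_0)|\,ds .
\]
The right side is bounded. Its mean under \eqref{eq:poisson} tends to zero, again by continuity of translations, and hence so does its true mean. As $Z$ is quadratic in $y$ with bounded coefficients, we may first replace $y_i$ by $a\cdot w_i$ and then replace the law by \eqref{eq:poisson}, with total error $o(1)$. Lemma \ref{lem:linear} and $\E\,aa^\intercal=G$ complete the proof.
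\end{proof}

\subsubsection{Analysis of the first layer}

The mean dynamics decreases the potential
\[
\Psi(A)=U(A)+2\log|\det A|,\qquad\Psi_*=\inf\Psi .
\]
Put $\varphi(s)=e^{-2s}-1+2s$, which is convex and satisfies $s^2\le\varphi(s)\le5s^2$ on $[-1,1]$. For symmetric $H$ we have $U(e^HA)=\langle e^{-2H},G\rangle+\langle e^{-2H^\circ},Q\rangle$, and therefore
\begin{equation}\label{eq:expand}
\Psi(e^HA)-\Psi(A)=-2\langle H,W\rangle+\langle\varphi(H),G\rangle+\langle\varphi(H^\circ),Q\rangle .
\end{equation}
The same identity holds for $U$, with $W+\mI$ in place of $W$.

Put $\eps(A)^2=(|\det A|/n)^{2/d}/\alpha$ and $\vartheta=1+d^{-1}\tr Q$. Then
\begin{equation}\label{eq:identities}
A^\intercal(G+Q)A=\Gamma+\eps(A)^2\mI,\qquad G+Q=\vartheta\mI+W,\qquad\det Q=\alpha^{-d}n^{-2}.
\end{equation}

\begin{lemma}\label{lem:landscape}
Let $n\ge2$. There are constants $c_d,C_d>0$, depending only on $d$, such that the following hold for every invertible $A$.
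\begin{itemize}
\item[(a)] $U\le C_d(1+|W|)$.
\item[(b)] $\Psi_*\ge d\log\tr\Gamma-C_d\log n$.
\item[(c)] If $|W|\le c_d$, then $\Psi-\Psi_*\le C_d|W|^2$. If $\Psi-\Psi_*\le\delta\le1$, then $|W|\le(1+5U)\sqrt\delta$.
\item[(d)] $\eps(A)\ge c_d(1+U)^{-d/2}\eps_n$. If moreover $n\ge C_d$ and $|W|\le\zeta\le1/2$, then with $\eps=\eps(A)$,
\begin{equation}\label{eq:adapted}
\begin{gathered}
(1-\zeta)\,\vartheta A^\intercal A\ \preceq\ \Gamma+\eps^2\mI\ \preceq\ (1+\zeta)\,\vartheta A^\intercal A,\\
1\le\vartheta\le C_d,\qquad c_d\le\eps/\eps_n\le C_d .
\end{gathered}
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(a) The identity $\tr G=d+\tr W$ bounds $G$, and hence also $Q^\circ=W+\mI-G$. Moreover, $d^{-1}\tr Q\le\lambda_{\min}(Q)+|Q^\circ|$, and $\lambda_{\min}(Q)\le1/\alpha$ by \eqref{eq:identities}.

(b) Let $s_1\ge\dots\ge s_d$ be the singular values of $A$, let $\bar s$ be their geometric mean, and put $t=\bar s^2/s_d^2$. Then $s_1^2\le\bar s^2t^{d-1}$, so
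\[
\Psi\ge\Big(\frac{\tr\Gamma}{s_1^2}+d\log s_1^2\Big)+\Big(\frac t{\alpha n^{2/d}}-d(d-1)\log t\Big).
\]
Minimizing the two brackets separately gives the claim.

(c) If $|W|\le1/2$, then $\frac12\mI\preceq G+Q\preceq C\mI$ and $\tr G\ge d/2$. For $H=H^\circ+t\mI$ put
\[
q^2=\langle H^2,G\rangle+\langle(H^\circ)^2,Q\rangle=|HG^{1/2}|^2+|H^\circ Q^{1/2}|^2 .
\]
Then $|HG+H^\circ Q|\le Cq$. Multiplying by $(G+Q)^{-1}$ from the right gives $|H^\circ+tG(G+Q)^{-1}|\le Cq$. Taking the trace yields $|t|\le Cq$, and so $|H|\le Cq$.

For $|H|\le1$, the right side of \eqref{eq:expand} is therefore at least
\[
-2|H||W|+c|H|^2\ge-|W|^2/c .
\]
If $|W|\le c/2$, it is nonnegative for $|H|=1$, and by convexity along rays also for $|H|\ge1$. Every invertible matrix has the form $Oe^HA$ with $O$ orthogonal, and $\Psi$ does not depend on $O$. This proves the first assertion. For the second, insert $H=\sqrt\delta\,W/|W|$ into \eqref{eq:expand}.

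(d) By \eqref{eq:identities},
\[
D(\eps)^2\asymp\det(\mI+\Gamma/\eps^2)=\alpha^dn^2\det(G+Q).
\]
We always have $\det(G+Q)\le U^d$, and $\det(G+Q)\ge2^{-d}$ if $|W|\le1/2$. The bounds on $\eps$ now follow from \eqref{eq:D} and (a). The remaining claims follow from \eqref{eq:identities} and (a).
\end{proof}

\subsubsection{Convergence analysis}

We state the stochastic argument for general updates, since it is used twice. It is a drift argument in the style of \cite{hajek}.

\begin{proposition}\label{prop:sgd}
Let $A_0$ be invertible and $\zeta\in(0,1/2]$. There are $\Lambda,\eta,C>0$, depending only on $d,A_0,\zeta$ and $\tr\Gamma$, with the following property.

Let $A_k$ follow \eqref{eq:update} with random symmetric matrices $Z_k$, and let $b\ge1$. Suppose that
\[
|Z_k|\le b,\qquad\big|\E[Z_k\mid Z_0,\dots,Z_{k-1}]-\bar Z(A_k)\big|\le\eta\qquad\text{whenever }U(A_k)\le\Lambda .
\]
If $n\ge C$, $\mu b^2\le1/C$ and $J\ge C\mu^{-1}\log n$, then $|W(A_J)|\le\zeta$ with probability at least $1-2J^2\exp(-1/(C\mu b^2))$.
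\end{proposition}

\begin{proof}
Let $\alpha_0=\min(\alpha,1)$. By Lemma \ref{lem:landscape}(a) we can fix $\Lambda$, independent of $n$, such that $U(A_0)\le\Lambda-1$ and
\[
\alpha_0|W|^2-\sqrt d\,|W|\ge1\qquad\text{whenever }U>\Lambda-1 .
\]
By Lemma \ref{lem:landscape}(c) we can fix $\delta,\gamma\in(0,1/2]$ with two properties. First, $U\le\Lambda$ and $\Psi\le\Psi_*+2\delta$ imply $|W|\le\zeta$. Second, $\Psi>\Psi_*+\delta$ implies $\alpha_0|W|^2\ge\gamma$.

Let $k_*$ be the first index with $U(A_k)>\Lambda$. For $k<k_*$, one step changes $U$ and $\Psi$ by at most $C\mu b$. Since
\[
\bar Z+P^\circ=\alpha W^\circ+d^{-1}(\tr W)\mI,
\]
identity \eqref{eq:expand} bounds the conditional mean increments of $\Psi$ and $U$, respectively, by
\[
-2\mu\alpha_0|W|^2+C\mu(\eta+\mu b^2),\qquad-2\mu\big(\alpha_0|W|^2-\sqrt d\,|W|\big)+C\mu(\eta+\mu b^2).
\]

Let $(X_k,x_*)$ denote either $(U(A_k),\Lambda-1)$ or $(\Psi(A_k),\Psi_*+\delta)$. Take $\eta$ and $\mu b^2$ small enough. Then, for $k<k_*$, the increment of $X$ is at most $\delta/2$ in modulus, and its conditional mean is at most $-\gamma\mu$ whenever $X_k>x_*$.

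Let $S_k$ be the martingale part of $X$, stopped at $k_*$. For $j<k$, Azuma's inequality gives
\[
\mathbb P\Big(S_k-S_j\ge\tfrac12\big(\delta+\gamma\mu(k-j)\big)\Big)\le\exp\Big(-\frac{\delta\gamma\mu(k-j)}{C\mu^2b^2(k-j)}\Big)\le\exp\Big(-\frac1{C\mu b^2}\Big).
\]
We discard these events for both processes and all $0\le j<k\le J$. We claim that then
\begin{equation}\label{eq:claim}
k\le\min(k_*,J)\quad\text{and}\quad X_0\le x_*+\gamma\mu k/2\qquad\Longrightarrow\qquad X_k\le x_*+\delta .
\end{equation}
Indeed, suppose that $X_k>x_*$, and let $j$ be minimal with $X_j,\dots,X_k>x_*$. Then
\[
X_k\le X_j+\delta/2-\gamma\mu(k-j)/2 .
\]
If $j\ge1$, we use $X_j\le x_*+\delta/2$. If $j=0$, we use the hypothesis on $X_0$. This proves \eqref{eq:claim}.

Applied to $U$, \eqref{eq:claim} gives $k_*>J$. By Lemma \ref{lem:landscape}(b), $\Psi(A_0)-\Psi_*\le C\log n$, so \eqref{eq:claim} also applies to $\Psi$ with $k=J$. Hence $\Psi(A_J)\le\Psi_*+2\delta$, and therefore $|W(A_J)|\le\zeta$.
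\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Under the standing assumptions, let $A_0$ be any invertible matrix and let $\zeta\in(0,1/2]$.
\begin{itemize}
\item[(i)] There is $C$ such that, if
\[
n\ge C,\qquad M\ge Cn,\qquad\mu\le1/C,\qquad J\ge C\mu^{-1}\log n,
\]
then the output $A=A_J$ of Algorithm 1 satisfies \eqref{eq:adapted} with probability at least $1-2J^2e^{-1/(C\mu)}$.
\item[(ii)] Choose
\begin{equation}\label{eq:tuning}
M=\lceil n\log n\rceil,\qquad\mu=1/\log n,\qquad J=\lceil\log^3n\rceil .
\end{equation}
Then the algorithm reads $O(n\log^4n)$ samples. As $n\to\infty$,
\[
A^\intercal A\to\frac rd\,\Gamma\quad\text{in probability},
\]
and $\|A|_V\|\le Cn^{-1/r}$ with probability tending to one.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma \ref{lem:mean} verifies the hypotheses of Proposition \ref{prop:sgd} with a constant $b$. Lemma \ref{lem:landscape}(d) then gives (i).

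The choice \eqref{eq:tuning} meets the conditions of (i) for each fixed $\zeta$ and all large $n$, and its failure probability tends to zero. So $W\to0$ and $\eps\to0$ in probability. By \eqref{eq:adapted},
\[
d+\tr W=\tr\big(\Gamma(A^\intercal A)^{-1}\big)=(1+o(1))\,\vartheta\,\tr\big(\Gamma(\Gamma+\eps^2\mI)^{-1}\big)=(1+o(1))\,\vartheta r .
\]
Thus $\vartheta\to d/r$. Both assertions now follow from \eqref{eq:adapted} and $\eps_n\asymp n^{-1/r}$.
\end{proof}

The constant in (i) depends on $f$ only through $\tr\Gamma$, $L$ and the $L^1$ modulus of continuity of $\psi$. It involves no spectral gap of $\Gamma$. The squared singular values of the learned layer are therefore proportional to $\gamma_i+\eps^2$, up to the factors $1\pm\zeta$, also when $f$ has no inactive direction. For Algorithm 1 this justifies reading the singular values as the importance of directions, as proposed in \cite{wmp}.

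\section{Convergence rates with the learned kernel}\label{sec:rates}

Let $A$ satisfy \eqref{eq:adapted} with $\zeta=1/2$. We draw two consequences.

First, $A\Omega$ lies in a box with sides $C(\sqrt{\gamma_i}+\eps_n)$. For $1\le k\le n$ it can thus be covered by at most $CD(\eps_nn/k)\le Ck$ balls of radius $\eps_nn/k$. By (K1), for each $0\le j\le n$ there is a subspace $E_j$ of the native space with $\dim E_j\le j$ and
\begin{equation}\label{eq:width}
d_j:=\sup_{x\in\Omega}\mathrm{dist}\big(\kappa(\cdot,Ax),E_j\big)\le C\Big(\frac{n\eps_n}{j+1}\Big)^\nu .
\end{equation}
For $j$ below a constant we take $E_j=\{0\}$ and use $n\eps_n\ge\sqrt{\gamma_1}$.

Second, for fixed $f$ we can write
\begin{equation}\label{eq:factor}
Ax=T(x',n^{-1/r}x''),\qquad\|T\|+\|T^{-1}\|\le C,
\end{equation}
with $C$ independent of $n$. Composition with $T$ changes $H^\tau$ norms by a bounded factor. So we may take $T=\mI$ when we construct approximations of $f$.

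\subsection{Greedy approximation of exact data}

\begin{theorem}\label{th:greedy}
Let $A$ be the output of Algorithm 1 with the parameters \eqref{eq:tuning}, and let $\nu>0$. With probability tending to one as $n\to\infty$, the $f$-greedy interpolants for $\kappa_A$ satisfy
\[
\min_{k<n}\|f-s_k\|_{L^\infty(Y)}\le Cn^{-1/2}\eps_n^\nu\,\|f\|_A
\]
for every compact candidate set $Y\subset\Omega$. If the link has an extension $g\in H^{\nu+d/2}(\R^r)$, then
\[
\min_{k<n}\|f-s_k\|_{L^\infty(Y)}\le Cn^{-1/2-\nu/r}.
\]
The constants do not depend on $n$ or $Y$.
\end{theorem}

\begin{proof}
By Theorem \ref{th:main} we may assume \eqref{eq:adapted}. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\mK_n$. Projecting onto $E_j$ gives $\sum_{i>j}\lambda_i\le nd_j^2$. With $j=\lfloor i/2\rfloor$ and \eqref{eq:width} we obtain
\[
\lambda_i\le C\eps_n^{2\nu}(n/i)^{2\nu+1}.
\]
Since $n^n/n!\le e^n$, it follows that $(\det\mK_n)^{1/(2n)}\le C\eps_n^\nu$. Now \eqref{eq:fgreedy} gives the first estimate.

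For the second, let $\chi\in C_c^\infty(\R^{d-r})$ equal one on a ball about the origin that contains all $x''$ with $x\in\Omega$. The function $u(y)=g(y')\chi(y'')$ lies in $H^\tau(\R^d)$ and satisfies $u(x',n^{-1/r}x'')=f(x)$. By \eqref{eq:factor}, $\|f\|_A\le C$.
\end{proof}

The exponent $1/2+\nu/r$ is the worst-case $f$-greedy exponent for a Mat\'ern kernel in $r$ variables \cite{wsh,swh}. The first estimate also describes the preasymptotic regime, because $\eps_n$ accounts for all eigenvalues of $\Gamma$.

\subsection{Regression on noisy data}\label{subsec:noise}

Suppose now that we observe $N$ independent and identically distributed pairs $(x,f(x)+\xi)$ with $\E[\xi\mid x]=0$ and $|\xi|\le\sigma$. The products in \eqref{eq:Z} are then biased. We remove the bias by taking their second factors from three more points.

\medskip\noindent\textbf{Algorithm 2.} Given $\theta\in(0,1)$, put $M=\lceil n\theta^{-d}\rceil$ and $M'=\lceil M\theta^{-3d}\rceil$. Each step of Algorithm 1 is modified as follows.
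\begin{enumerate}
\item For $i=0,1,2$, let $\tilde x_i$ be the nearest neighbor of $x_i$, in the norm $|A_k\cdot|$, within a separate new block of $M'$ points.
\item Form $y$ from the observed values at the $x_i$, and $\tilde y$ in the same way from those at the $\tilde x_i$, both with the same $R$.
\item Let $h=(|\det A_k|/M)^{1/d}$. If $R\ge\theta h$ and $\max_i|A_k(\tilde x_i-x_i)|\le\theta^2h$, use
\[
Z=\sum_ie_i(y)(\tilde y_j-\tilde y_k)T_i+\big((y_2-y_0)(\tilde y_2-\tilde y_0)-1\big)\mI,
\]
with cyclic indices as in \eqref{eq:Z}. Otherwise use $Z=0$.
\end{enumerate}

We combine this with a known bound for kernel ridge regression, see \cite[Theorem 1]{mr} and \cite[Chapter 7]{bach}. Let $\hat f$ minimize the mean squared error on $N'$ samples plus $\lambda\|\cdot\|_A^2$, where $\lambda N'\ge\kappa(0,0)$. Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of the integral operator of $\kappa_A$ on $L^2(\rho)$. Then
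\begin{equation}\label{eq:krr}
\E\|\hat f-f\|^2_{L^2(\rho)}\le C\inf_u\Big(\|u-f\|^2_{L^2(\rho)}+\lambda\|u\|_A^2\Big)+\frac{C\sigma^2}{N'}\sum_i\frac{\mu_i}{\mu_i+\lambda},
\end{equation}
with an absolute constant $C$. Both sides are continuous in $f\in L^2(\rho)$. The bound therefore extends from the native space to its closure, which is all of $L^2(\rho)$ when $A$ is invertible.

\begin{theorem}\label{th:noise}
In addition to the standing assumptions, let the link have an extension $g\in H^s(\R^r)$, where $s=\nu+r/2>2$. Run Algorithm 2 from any invertible $A_0$ with
\[
n=\lceil N^{r/(2s+r)}\rceil,\qquad\theta=\frac1{\log n},\qquad\mu=\frac{n^{-4/r}}{\log^{10}n},\qquad J=\lceil\mu^{-1}\log^2n\rceil .
\]
For large $N$ this reads at most $N/2$ samples. Let $\hat f$ be the ridge estimator on the remaining samples, with the learned kernel and $\lambda=N^{-2s/(2s+r)}$. Then, for large $N$ and with probability at least $1-1/N$,
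\[
\E\big[\|\hat f-f\|_{L^2(\rho)}^2\ \big|\ A\big]\le CN^{-2s/(2s+r)} .
\]
\end{theorem}

\begin{proof}
The algorithm reads $J(1+M+3M')$ samples. This is $N^{(r+4)/(2s+r)}$ times a power of $\log N$, which is $o(N)$ because $s>2$.

We check the hypotheses of Proposition \ref{prop:sgd}. Let $U(A_k)\le\Lambda$ and $\theta\to0$. The convergence to \eqref{eq:poisson} shows that $\mathbb P(R<\theta h)\to0$. The same convergence with block size $M'$, whose length scale is at most $\theta^3h$, shows that
\[
\mathbb P\big(|A_k(\tilde x_0-x_0)|>\theta^2h\big)\to0 .
\]
A point is among the two nearest neighbors of at most $C_d$ other points \cite{stone77}. By exchangeability, the laws of $x_1$ and $x_2$ are thus bounded by $C_d\rho$, and the last limit holds for them too. So the condition in Step 3 holds with probability tending to one.

Given all inputs, $y$ and $\tilde y$ are independent, and the conditional mean of $Z$ equals its noiseless value. Under the condition of Step 3, the noiseless vectors $y$ and $\tilde y$ differ by $O(\theta)$. Hence Lemma \ref{lem:mean} gives $\E Z-\bar Z\to0$, uniformly in $A_k$.

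By Lemma \ref{lem:landscape}(d), $h\ge c\theta\eps_n$, and so
\[
|Z|\le C\big(1+\sigma/(\theta^2\eps_n)\big)^2\le b:=Cn^{2/r}\log^4n .
\]
Thus $\mu b^2\le C/\log^2n$. Proposition \ref{prop:sgd} and Lemma \ref{lem:landscape}(d) show that \eqref{eq:adapted} holds with $\zeta=1/2$ and probability at least $1-1/N$.

It remains to evaluate \eqref{eq:krr}. Note that $\lambda\asymp n^{-2s/r}\asymp n/N$. By \eqref{eq:width}, $\sum_{i>n}\mu_i\le d_n^2\le Cn^{-2\nu/r}$. The sum in \eqref{eq:krr} is therefore at most $n+d_n^2/\lambda\le Cn$.

For the infimum we use the usual extension operator from a subspace. Let $\chi\in C_c^\infty(\R^{d-r})$ equal one near the origin. Define $u$ through its Fourier transform in the variable $y'$,
\[
\hat u(\omega,y'')=\hat g(\omega)\,\chi\big((1+|\omega|^2)^{1/2}y''\big).
\]
As $2\tau-(d-r)=2s$, Plancherel's theorem gives $\|u\|_{H^\tau}\le C\|g\|_{H^s}$. As $|1-\chi(v)|\le C|v|^s$, it also gives
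\[
\|u(\cdot,y'')-g\|_{L^2(\R^r)}\le C|y''|^s\|g\|_{H^s}.
\]
We insert $y''=n^{-1/r}x''$, integrate over $x''$, and use \eqref{eq:factor} and the boundedness of $\rho$. The infimum is then at most $C(n^{-2s/r}+\lambda)$, which completes the proof.
\end{proof}

The rate $N^{-2s/(2s+r)}$ is the classical optimal one for smoothness $s$ in $r$ known variables \cite{stone82}. Here it is reached without a logarithmic factor, after learning the first layer in one pass over a vanishing fraction of the data.

\section{Conclusion and outlook}\label{sec:conclusion}

Cross validation on independent batches of a large fixed size can miss the null space that the faster rates of two-layered kernels require. With batches of three neighbors, multiplicative steps and a conditioning penalty, training converges globally for Lipschitz targets under the standing assumptions, and its limit is a multiple of the active subspace matrix. For sufficiently smooth links, the learned kernel then attains the rates of the effective dimension.

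Our results are asymptotic for fixed $d$. The proof needs nearest neighbors to be close, which requires block sizes at least exponential in $d$. We have not tested the algorithms numerically. Theorem \ref{th:leak} covers one active direction and the unregularized exponential kernel, and the dependence of $c_m$ on $m$ is open. It would also be useful to know whether the sign in Lemma \ref{lem:linear} persists for larger neighborhoods and smoother kernels, and whether the analysis extends to nonlinear first layers.

\begin{thebibliography}{99}
\bibitem{bach} F.~Bach. \emph{Learning Theory from First Principles}. MIT Press, 2024.
\bibitem{fuse} F.~Camattari, S.~Guastavino, F.~Marchetti, E.~Perracchione. Feature understanding and sparsity enhancement via 2-layered kernel machines (2L-FUSE). arXiv:2509.07806.
\bibitem{czar} H.~Chen, L.~Zheng, R.~Al Kontar, G.~Raskutti. Gaussian process parameter estimation using mini-batch stochastic gradient descent: convergence guarantees and empirical benefits. \emph{J. Mach. Learn. Res.} 23, 2022.
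\bibitem{cllr} Y.~Chen, Y.~Li, K.~Liu, F.~Ruan. A theory of feature learning in kernel models. arXiv:2310.11736.
\bibitem{cdw} P.~G.~Constantine, E.~Dow, Q.~Wang. Active subspace methods in theory and practice: applications to kriging surfaces. \emph{SIAM J. Sci. Comput.} 36, 2014.
\bibitem{djs} A.~Dalalyan, A.~Juditsky, V.~Spokoiny. A new algorithm for estimating the effective dimension-reduction subspace. \emph{J. Mach. Learn. Res.} 9, 2008.
\bibitem{xnes} T.~Glasmachers, T.~Schaul, Y.~Sun, D.~Wierstra, J.~Schmidhuber. Exponential natural evolution strategies. \emph{Proc. GECCO}, 2010.
\bibitem{hajek} B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Adv. Appl. Probab.} 14, 1982.
\bibitem{hjps} M.~Hristache, A.~Juditsky, J.~Polzehl, V.~Spokoiny. Structure adaptive approach for dimension reduction. \emph{Ann. Statist.} 29, 2001.
\bibitem{huang} S.~Huang, H.~Labarri\`ere, E.~De Vito, T.~Poggio, L.~Rosasco. Learning multi-index models with hyper-kernel ridge regression. arXiv:2510.02532.
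\bibitem{kgl} M.~Katzfuss, J.~Guinness, E.~Lawrence. Scaled Vecchia approximation for fast computer-model emulation. \emph{SIAM/ASA J. Uncertain. Quantif.} 10, 2022.
\bibitem{klink} M.~Klink, T.~Ehring, R.~Herkert, R.~Lautenschlager, D.~G\"oddeke, B.~Haasdonk. Solving approximation tasks with greedy deep kernel methods. arXiv:2508.08759.
\bibitem{liruan} Y.~Li, F.~Ruan. Gradient flow in the kernel learning problem. arXiv:2506.08550.
\bibitem{mr} J.~Mourtada, L.~Rosasco. An elementary analysis of ridge regression with random design. \emph{C. R. Math.} 360, 2022.
\bibitem{muygps} A.~Muyskens, B.~Priest, I.~Goumiri, M.~Schneider. MuyGPs: scalable Gaussian process hyperparameter estimation using local cross-validation. arXiv:2104.14581.
\bibitem{poggio} T.~Poggio, F.~Girosi. Networks for approximation and learning. \emph{Proc. IEEE} 78, 1990.
\bibitem{rfm} A.~Radhakrishnan, D.~Beaglehole, P.~Pandit, M.~Belkin. Mechanism for feature learning in neural networks and backpropagation-free machine learning models. \emph{Science} 383, 2024.
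\bibitem{swh} G.~Santin, T.~Wenzel, B.~Haasdonk. On the optimality of target-data-dependent kernel greedy interpolation in Sobolev reproducing kernel Hilbert spaces. \emph{SIAM J. Numer. Anal.} 62, 2024.
\bibitem{stone77} C.~J.~Stone. Consistent nonparametric regression. \emph{Ann. Statist.} 5, 1977.
\bibitem{stone82} C.~J.~Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1982.
\bibitem{wendland} H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.
\bibitem{wmp} T.~Wenzel, F.~Marchetti, E.~Perracchione. Data-driven kernel designs for optimized greedy schemes: a machine learning perspective. arXiv:2301.08047.
\bibitem{wsh} T.~Wenzel, G.~Santin, B.~Haasdonk. Analysis of target data-dependent greedy kernel algorithms: convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy. \emph{Constr. Approx.} 57, 2023.
\bibitem{xia} Y.~Xia, H.~Tong, W.~K.~Li, L.-X.~Zhu. An adaptive estimation of dimension reduction space. \emph{J. R. Stat. Soc. Ser. B} 64, 2002.
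\bibitem{zhu} L.~Zhu, D.~Davis, D.~Drusvyatskiy, M.~Fazel. Average gradient outer product in kernel regression provably recovers the central subspace for multi-index models. arXiv:2605.15082.
\end{thebibliography}

\end{document}
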